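\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{Sharp asymptotic thresholds for the $q$-ratio block constrained minimal singular values of random matrices with independent rows, $q>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhou and Yu showed that, for $q\geq2$, the $q$-ratio block constrained minimal singular value (BCMSV) $\beta_{q,s}$ of an $m\times N$ sub-gaussian matrix with $p$ blocks of length $n$ is bounded away from zero once $m\gtrsim s^{2-2/q}(n+\log p)$. We determine how far this can be improved for fixed $q>2$, including the constant, in the regime where $m\to\infty$ and $n\log N=\min\{m,N/m\}^{o(1)}$. Let $\xi>n$ solve $\xi-n-n\log(\xi/n)=2\log(N/m)$. We prove that \emph{every} normalized matrix with i.i.d.\ isotropic rows and sub-gaussian entries satisfies $\beta_{q,s}\leq(1-s^{1-1/q}\sqrt{\xi/m})_++o(1)$ with high probability, whatever the dependence within a row. Equality holds for random rows of any Hadamard matrix or of the trigonometric system, if the columns are assigned to the blocks at random. These structured matrices therefore lose no logarithmic factor and no constant factor, which is false at $q=2$. For an arbitrary assignment of their columns, the lower estimate on $\beta_{q,s}$ holds with $2n\log(N/m)$ in place of $\xi$, and the Sylvester--Hadamard matrix with consecutive blocks shows that this is sharp.
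\end{abstract}

\noindent\textbf{Keywords:} Compressive sensing; $q$-ratio block constrained minimal singular value; Lower bound; Hadamard matrix; Universality

\section{Introduction}
In compressive sensing a signal $\bv x\in\R^N$ has to be reconstructed from
\begin{align}
\bv y=A\bv x+\boldsymbol{\epsilon},\label{model}
\end{align}
where $A\in\R^{m\times N}$ has far fewer rows than columns and $\nm{\boldsymbol\epsilon}_2\leq\zeta$. One way to quantify the quality of $A$ is the constrained minimal singular value of \cite{tn}, which was extended to block sparse signals in \cite{tnb} and to a scale of exponents $q$ in \cite{zy}. Wang, Zhou and Yu \cite{wzy} combined the two extensions into the $q$-ratio block constrained minimal singular value (BCMSV) $\beta_{q,s}(A)$ and expressed mixed $\ell_2/\ell_q$ error bounds through it. For $p$ blocks of length $n$ and $q\geq2$, their Theorem 3 shows that $\beta_{q,s}(A)$ is close to one, or larger, if the rows of $\sqrt mA$ are i.i.d., isotropic and sub-gaussian and
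\begin{align}
m\geq C\,s^{2-2/q}(n+\log p).\label{old}
\end{align}
We ask whether another row distribution can do with fewer measurements, and whether the sub-gaussian assumption is needed. The second question concerns in particular the Hadamard sub-matrices in the experiments of \cite{wzy}, to which (\ref{old}) does not apply with a constant independent of $N$.

For $q=2$ the order of the necessary number of rows is known for all matrices, from the Gelfand widths in \cite{gg,du}. For $q>2$ widths cannot give the answer in general: at $q=\infty$ there are deterministic matrices that avoid the logarithm in (\ref{old}) when $N$ is polynomial in $m$ \cite{dv,nnw}. Gaussian matrices can be analysed by comparison inequalities \cite{go}. For matrices with independent \emph{columns}, the factor $\log(N/m)$ appears in the theory of random polytopes \cite{gl,lprt,gkkmr}. These methods do not cover the matrices in (\ref{old}), whose columns may be strongly dependent.

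For bounded structured rows, the estimates in \cite{zy}, and those that follow from the restricted isometry property (RIP) \cite{rv,hr}, carry additional logarithmic factors. For Hadamard matrices and $q=2$ one such factor is necessary \cite{bllmr}. On the other hand, agreement between Gaussian and non-Gaussian thresholds has been observed numerically \cite{dt}, and \cite{ot} proves universality of restricted minimal singular values for matrices with independent entries.

We make four contributions, all in the asymptotic regime (\ref{regime}) below: (i) we give an upper bound on the $q$-ratio BCMSV, hence a lower bound on the number of measurements, for every isotropic row distribution with sub-gaussian entries; (ii) we prove that for $q>2$ this bound is attained, constant included, by a class of matrices containing Hadamard and trigonometric samples with randomly formed blocks; (iii) we find the exact cost of the worst way of forming the blocks in this class; (iv) we deduce that, with i.i.d.\ rows as in (i), no recovery method achieves the stable and robust error bound of \cite{wzy} from a smaller order of measurements.

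Section 2 contains the definitions. Section 3 states the results on random matrices, and Section 4 their consequences for recovery. The thresholds are compared in Section 5, and Section 6 concludes. The proofs are collected in the Appendix.

\section{$q$-ratio BCMSV and the threshold $\xi$ - definition and property}
Let $N=np$. A vector $\bv z\in\R^N$ has entries $z_a$, $a\in[N]$, and consecutive blocks $\bv z_j\in\R^n$, $j\in[p]$. The norm $\nm{\bv z}_{2,q}$ is the $\ell_q$ norm of $(\nm{\bv z_j}_2)_{j\in[p]}$. For $S\subset[p]$, the vector $\bv z_S$ keeps the blocks in $S$ and is zero elsewhere. We write $A_j$ for the $j$-th block of columns of $A$, $\bv e_i$ for a canonical basis vector, $\nm{\cdot}$ for the spectral norm and $\bg$ for a standard Gaussian vector in $\R^n$. Logarithms are natural and $x_+=\max\{x,0\}$.

\begin{definition}[\cite{wzy}]
For $q\in(1,\infty]$ and $s\in[1,p]$, put $k_q(\bv z)=(\nm{\bv z}_{2,1}/\nm{\bv z}_{2,q})^{q/(q-1)}$ and
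\[
\beta_{q,s}(A)=\min_{\bv z\neq\bv0,\ k_q(\bv z)\leq s}\frac{\nm{A\bv z}_2}{\nm{\bv z}_{2,q}}.
\]
\end{definition}

We abbreviate $\sigma=s^{1-1/q}$, so that the constraint reads $\nm{\bv z}_{2,1}\leq\sigma\nm{\bv z}_{2,q}$.

\begin{definition}
For $t\geq0$, let $\xi_n(t)$ be the solution $x\geq n$ of $\frac12\big(x-n-n\log(x/n)\big)=t$. We set
\[
\lambda=\log(N/m),\qquad \xi=\xi_n(\lambda).
\]
\end{definition}

Thus $\xi$ is the large deviation approximation to the upper $m/N$ quantile of the $\chi^2_n$ distribution.

\begin{proposition}\label{pxi}
Let $t\geq 0$ and $R=\sqrt{\xi_n(t)}$.\\
1) $\max\{\sqrt n+\sqrt t,\sqrt{2t}\}\leq R\leq\sqrt n+\sqrt{2t}$, and $\xi_n(ct)\leq c\,\xi_n(t)$ for $c\geq1$.\\
2) $\Prob(\nm{\bg}_2\geq R)\leq e^{-t}$. If $R\geq2$, then on $[R-1/R,R+2/R]$ the density of $\nm\bg_2$ equals $\sqrt n\,e^{-t}/R$ up to absolute constant factors.
\end{proposition}

All results concern sequences of dimensions with $m<N$ and
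\begin{align}
m\to\infty,\qquad \log Q=o\big(\min\{\log m,\lambda\}\big),\qquad\text{where } Q=n\log N.\label{regime}
\end{align}
``With high probability'' means with probability tending to one.\bigskip

\noindent\emph{Remark 1.} Condition (\ref{regime}) holds, for instance, if $m=\lfloor N^\alpha\rfloor$ with $0<\alpha<1$ and $n=N^{o(1)}$. It covers the whole transition from $n\ll\lambda$, where $\xi\sim2\lambda$, to $n\gg\lambda$, where $\xi\sim n$.

\section{Random matrices}
From now on the rows of $\sqrt mA$ are independent copies $\bv h^{(1)},\dots,\bv h^{(m)}$ of a random vector $\bv h$ with $\E\bv h\bv h^T=I$. We use two conditions, in which $K\geq1$ is a fixed constant.
\begin{itemize}
\item[(A)] $\Prob(\nm{\bv h}_\infty>Q^K)=o(1/m)$.
\item[(B)] $\nm{\bv h}_\infty\leq Q^K$ almost surely, and $\mathrm{Var}\big(\sum_ax_ah_a^2\big)\leq Q^K\nm{\bv x}_2^2$ for all $\bv x\in\R^N$.
\end{itemize}

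Condition (A) holds as soon as each entry is sub-gaussian with a fixed constant, so it includes the matrices of \cite[Theorem 3]{wzy} with a fixed sub-gaussian constant. Condition (B) implies (A), and it holds in the following cases.
\begin{itemize}
\item Every isotropic vector with entries $\pm1$. This includes Bernoulli matrices and \emph{Hadamard samples}, for which $\bv h$ is a uniformly chosen row of an $N\times N$ Hadamard matrix.
\item The trigonometric system $\sqrt2\cos(2\pi at),\sqrt2\sin(2\pi at)$, $1\leq a\leq N/2$, at a uniform point $t\in[0,1]$.
\item Independent Gaussian entries, truncated at $Q$ and normalized. With high probability this only multiplies a Gaussian matrix by $1+o(1)$.
\end{itemize}

We begin with the limit on what independent rows can achieve. It comes from the fact that one column is almost a short combination of the other blocks.

\begin{proposition}\label{pvec}
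Assume (\ref{regime}) and (A), and fix $\eta>0$. With high probability there are $i\in[N]$ and $\bv w\in\R^N$, vanishing on the block that contains $i$, such that
\[
\nm{A\bv e_i}_2\leq1+\eta,\qquad\nm{A(\bv e_i-\bv w)}_2\leq Q^{-3/4},\qquad\nm{\bv w}_{2,1}\leq(1+\eta)\sqrt{m/\xi}.
\]
\end{proposition}

\begin{theorem}\label{tup}
Assume (\ref{regime}) and (A), and fix $\eta>0$. With high probability, for all $q\in(1,\infty]$ and $s\in[1,p]$,
\begin{align}
\beta_{q,s}(A)\leq\Big(1-s^{1-1/q}\sqrt{\xi/m}\Big)_++\eta.\label{up}
\end{align}
\end{theorem}

\noindent\emph{Remark 2.} If $m\leq N^\alpha$ with $\alpha<1$ fixed, then $\xi$ has the order $n+\log p$. In this part of the regime (\ref{regime}), the order in (\ref{old}) is therefore necessary for each single sub-gaussian row distribution.\bigskip

\noindent\emph{Remark 3.} Theorem \ref{tup} does not extend to all matrices. For $n=1$ and $N$ polynomial in $m$, the matrices of \cite{dv} have unit columns and coherence $O(m^{-1/2})$, which gives $\beta_{\infty,s}\geq1-O(s/\sqrt m)$.\bigskip

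Next we show that (\ref{up}) is attained. We say that $A$ has \emph{random blocks} if its columns have been reordered by a uniform permutation that is independent of the rows.

\begin{theorem}\label{tlow}
Assume (\ref{regime}) and (B), and fix $2<q\leq\infty$ and $\eta>0$.\\
1) If $A$ has random blocks, then with high probability, for all $s\in[1,p]$,
\begin{align}
\Big|\beta_{q,s}(A)-\Big(1-s^{1-1/q}\sqrt{\xi/m}\Big)_+\Big|\leq\eta.\label{exact}
\end{align}
2) For any fixed order of the columns, with high probability, for all $s\in[1,p]$,
\begin{align}
\beta_{q,s}(A)\geq1-s^{1-1/q}\sqrt{2n\lambda/m}-\eta.\label{worst}
\end{align}
\end{theorem}

\noindent\emph{Remark 4.} No permutation is needed in (\ref{exact}) if $n=1$ or if the entries are i.i.d. For Gaussian matrices the formula is the one that Gordon's theorem \cite{go} leads to, and we claim no novelty in that case. The point is that uncorrelated signs already suffice.\bigskip

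\noindent\emph{Remark 5.} The restriction $q>2$ cannot be relaxed to $q\geq2$. By \cite{bllmr}, the kernel of $m=\lfloor N^\alpha\rfloor$ random rows of the Sylvester--Hadamard matrix contains, with high probability, a non-zero vector with $O(m/\log^2N)$ non-zero entries. Thus $\beta_{2,s}(A)=0$ for some $s=O(m/\log^2N)$ and every order of the columns. For $n=o(\log^2N)$, formula (\ref{exact}) would give $1-o(1)$.\bigskip

The gap between the two parts of Theorem \ref{tlow} is real.

\begin{theorem}\label{tsyl}
Assume (\ref{regime}), and fix $2<q\leq\infty$ and $\eta>0$. Let $H_p$ and $H_n$ be Hadamard matrices of orders $p$ and $n$, and let $A$ be a Hadamard sample of $H_p\otimes H_n$ with consecutive blocks. With high probability, for all $s\in[1,p]$,
\[
\Big|\beta_{q,s}(A)-\Big(1-s^{1-1/q}\sqrt{2n\lambda/m}\Big)_+\Big|\leq\eta.
\]
\end{theorem}

\noindent\emph{Remark 6.} The Sylvester--Hadamard matrix has this form. After a rotation inside each block it becomes block diagonal, and a signal can be placed in a single diagonal block. The same mechanism affects the RIP of block diagonal matrices \cite{eyrw}.

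\section{Recovery error bounds}
The block Basis Pursuit (BBP) minimizes $\nm{\bv z}_{2,1}$ subject to $\nm{\bv y-A\bv z}_2\leq\zeta$. Let $\phi_k(\bv x)$ be the distance in $\nm\cdot_{2,1}$ from $\bv x$ to the vectors with at most $k$ non-zero blocks. By \cite[Theorem 2]{wzy}, the BBP solution satisfies
\begin{align}
\nm{\hat{\bv x}-\bv x}_{2,q}\leq C_1\zeta+C_2\,k^{1/q-1}\phi_k(\bv x)\label{rec}
\end{align}
for all $\bv x$, $\zeta$ and $\nm{\boldsymbol\epsilon}_2\leq\zeta$, with $C_1=2/\beta_{q,4^{q/(q-1)}k}(A)$ and $C_2=1$.

\begin{theorem}\label{trec}
Assume (\ref{regime}), and fix $2<q\leq\infty$ and $0<\theta<1$.\\
1) Under (B), with random blocks and $m\geq16\,\theta^{-2}k^{2-2/q}\xi$, with high probability the BBP satisfies (\ref{rec}) with $C_1=3/(1-\theta)$ and $C_2=1$.\\
2) Under (A), for fixed $C_1,C_2>0$ and $m\leq\theta^2C_2^{-2}k^{2-2/q}\xi$, with high probability no map $(\bv y,\zeta)\mapsto\hat{\bv x}$ satisfies (\ref{rec}) for all $\bv x$, $\zeta$ and $\nm{\boldsymbol\epsilon}_2\leq\zeta$.\\
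3) For a Hadamard sample with random blocks,
\[
\sqrt{\xi/m}\,\min_{\bv z\in\ker A\setminus\{\bv0\}}k_q(\bv z)^{1-1/q}\longrightarrow1\quad\text{in probability.}
\]
\end{theorem}

\noindent\emph{Remark 7.} The noise free condition of \cite[Proposition 1]{wzy} is $k<2^{q/(1-q)}\min_{\bv z\in\ker A\setminus\{\bv 0\}}k_q(\bv z)$. For the matrices of part 3 and the given $q>2$, it has a sharp threshold at $m=4k^{2-2/q}\xi$.

\section{Comparing the thresholds}
In the exact formulas above, $\beta_{q,s}(A)$ is asymptotically $(1-\sqrt{\kappa s^{2-2/q}/m})_+$ for some $\kappa$. Reaching a fixed level $1-\eta\in(0,1)$ therefore takes $(1+o(1))\eta^{-2}\kappa s^{2-2/q}$ measurements. Table \ref{tab} lists $\kappa$ to leading order. The entries are evaluated from the theorems, not simulated.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $n\ll\lambda$ & $n\sim\lambda$ & $n\gg\lambda$\\ \midrule
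Smallest possible under (A) & $2\lambda$ & $\approx4.5\lambda$ & $n$\\
Gaussian or Bernoulli & $2\lambda$ & $\approx4.5\lambda$ & $n$\\
Hadamard or trigonometric, random blocks & $2\lambda$ & $\approx4.5\lambda$ & $n$\\
Sylvester--Hadamard, consecutive blocks & $2n\lambda$ & $2\lambda^2$ & $2n\lambda$\\ \bottomrule
\end{tabular}
\caption{The factor $\kappa$ for fixed $q>2$ in the regime (\ref{regime}), with $\lambda=\log(N/m)$.}\label{tab}
\end{table}

Two conclusions can be drawn: (i) no distribution satisfying (A) improves on a Hadamard sample with random blocks; (ii) for the Sylvester--Hadamard matrix, permuting the columns reduces $\kappa$ by a factor of order $\min\{n,\lambda\}$.

\section{Conclusion}
For fixed $q>2$ and in the regime (\ref{regime}), we found the largest asymptotic value of the $q$-ratio BCMSV among matrices with i.i.d.\ isotropic rows satisfying (A). It is attained under (B) with random blocks, and the worst order of the columns under (B) replaces $\xi$ by $2n\log(N/m)$.

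Our proofs do not cover blocks of polynomial length or $m$ proportional to $N$. They also do not determine the best possible value among all deterministic matrices, which by Remark 3 can be larger.

\setcounter{secnumdepth}{0}
\section{Appendix - Proofs}
We use three published results. The first is stated in the coupling form given by the Strassen--Dudley theorem.

\begin{lemma}[{\cite[Theorem 1.1]{za}}]\label{lz}
Let $\bv s$ be a sum of independent centered random vectors in $\R^d$, each of Euclidean norm at most $b$. For every $t>0$, $\bv s$ can be coupled with a centered Gaussian vector $\bv s'$ of the same covariance so that
\[
\Prob(\nm{\bv s-\bv s'}_2>t)\leq Cd^{5/2}\exp\big(-t/(Cd^{5/2}b)\big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[{\cite[Theorem 12.31]{fr}}]\label{lrip}
Let $\E\bv h\bv h^T=I$, $\nm{\bv h}_\infty\leq B$ and $m\geq CB^2t\log^4N$, where $C$ is an absolute constant. With probability at least $1-N^{-\log^3N}$, we have $\frac12\nm{\bv z}_2^2\leq\nm{A\bv z}_2^2\leq\frac32\nm{\bv z}_2^2$ for all $\bv z$ with at most $t$ non-zero entries.
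\end{lemma}

\begin{lemma}[\cite{bo}]\label{lb}
Let $V=\sup_F\sum_{r=1}^mF(\bv h^{(r)})$ over a countable family with $\E F(\bv h)=0$, $|F|\leq b$ and $m\E F(\bv h)^2\leq v$. For $x>0$,
\[
\Prob\big(V\geq\E V+\sqrt{2x(v+2b\E V)}+bx/3\big)\leq e^{-x}.
\]
\end{lemma}

We call a quantity \emph{moderate} if its absolute value is at most $Q^C$, with $C$ depending only on the fixed parameters. We call it \emph{negligible} if, for every $C$, its absolute value is eventually at most $Q^{-C}$. Inequalities are asserted for large $m$, uniformly in all indices. Put
\[
\nu=\sqrt{\log Q\cdot\min\{\log m,\lambda\}},\qquad\delta=e^{-\nu}.
\]
By (\ref{regime}), the quantities $\delta$, $\delta^{-C}m^{-c}$ and $\delta^{-C}e^{-c\lambda}$ are negligible for all fixed $c,C>0$. Moreover $\lambda\to\infty$, $\nu=o(\lambda)$, $\xi\leq6Q$ and $p=me^\lambda/n\geq m$. Whenever we apply Lemma \ref{lz}, $d$ and $\sqrt m\,b$ are moderate and $t\geq\delta$, so its failure probability is at most $N^{-10}$.

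\begin{proof}[Proof of Proposition \ref{pxi}]
Let $I_n(x)=\frac12(x-n-n\log(x/n))$ for $x\geq n$. The derivative of $I_n(ny^2)/n$ in $y\geq1$ is $y-1/y$, which lies between $y-1$ and $2(y-1)$. Hence $\frac12(\sqrt x-\sqrt n)^2\leq I_n(x)\leq(\sqrt x-\sqrt n)^2$. Also $I_n(x)\leq x/2$, and $I_n(x)/x$ increases because $I_n$ is convex, non-negative and zero at $n$. This gives part 1.

The tail estimate is Chernoff's bound. The density of $\nm\bg_2$ is $x^{n-1}e^{-x^2/2}/(2^{n/2-1}\Gamma(n/2))$. By Stirling's formula its value at $R$ is comparable to $\sqrt n\,e^{-I_n(R^2)}/R$. Its logarithmic derivative $(n-1)/x-x$ is at most $2R$ in absolute value on the stated interval, whose length is $3/R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pvec}]
We build $\bv w$ from the blocks that have an unusually large correlation with a reweighted column. The analysis combines a second moment computation with the leave-one-out expansion familiar from Stein's method.\bigskip

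\noindent\emph{Step 1}: Choose the column and normalize the correlations.\bigskip

Replace $\bv h$ by $\bv h\,1\{\nm{\bv h}_\infty\leq Q^K\}$. By (A), this changes $A$ with probability $o(1)$. Now the entries are moderate and $\E\bv h\bv h^T\preceq I$. Consequently every square integrable random variable $f$ obeys Bessel's inequality
\begin{align}
\nm{\E f\bv h}_2^2\leq\E f^2.\label{bessel}
\end{align}
Put $\tau=Q^{-2}$ and $\varrho=\nm{\bv h}_2^2/N$. The average of $h_a^2/(\varrho+\tau)$ over $a\in[N]$ is at most one, so we can fix $i$ with $\E[h_i^2/(\varrho+\tau)]\leq1$. The variable $\omega=h_i/(\varrho+\tau)$ is moderate, and $\E\omega^2(\varrho+\tau)\leq1$ gives
\begin{align}
\E\omega^2\varrho\leq1,\qquad\E(h_i-\omega\varrho)^2=\tau^2\E\omega^2\leq\tau.\label{omega}
\end{align}
By Chebyshev's inequality, $\nm{A\bv e_i}_2\leq1+\eta$ with high probability.

Let $\bv b$ be uniform on $\{\pm1\}^N$ and independent of $\bv h$. Define
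\[
D_j=\big(\E\omega^2\bv h_j\bv h_j^T+\tau I\big)^{1/2},\qquad\bv v_j=D_j^{-1}(\omega\bv h_j+\sqrt\tau\,\bv b_j).
\]
Then $\E\bv v_j\bv v_j^T=I$, and $\nm{D_j}$, $\nm{D_j^{-1}}$, $\nm{\bv v_j}_2$ are moderate. By (\ref{omega}),
\begin{align}
\sum_j\mathrm{tr}\,D_j^2\leq(1+\tau)N.\label{trace}
\end{align}
Each row receives its own copy of $\bv b$, and a superscript $(r)$ marks the variables of row $r$.

Applying (\ref{bessel}) with $f=\omega$ shows that $\sum_j\nm{\E\bv v_j}_2^2$ is moderate. Let $J$ consist of the blocks that do not contain $i$ and satisfy $\sqrt m\nm{\E\bv v_j}_2\leq\delta$. Then $p-|J|\leq m\delta^{-3}$, so $(p-|J|)/p$ is negligible.

Applying (\ref{bessel}) with $f=\omega^2h_a$, for each $a$ in block $j$, shows that $\sum_{l\neq j}\nm{\E\bv v_j\bv v_l^T}^2$ is moderate. Call $(j,l)\in J^2$ a \emph{good pair} if $j\neq l$ and $\nm{\E\bv v_j\bv v_l^T}\leq\delta$. At most $p\delta^{-3}$ pairs in $J^2$ are not good.\bigskip

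\noindent\emph{Step 2}: Prove a law of large numbers over the blocks on a rare shell.\bigskip

Let $R^2=\xi_n(\lambda-2\nu)$ and
\[
\mathcal S=\{\bv x\in\R^n:R\leq\nm{\bv x}_2\leq R+1/R\},\qquad P=\Prob(R-1/R\leq\nm\bg_2\leq R+2/R).
\]
By Proposition \ref{pxi},
\begin{align}
R^2=(1-o(1))\xi,\qquad pP\geq m/\delta.\label{shell}
\end{align}
Put $\bv g_j=m^{-1/2}\sum_{r=2}^m\bv v_j^{(r)}$, which omits the first row. For $j\in J$, let $\bv x_j$ be deterministic vectors with $\nm{\bv x_j}_2\leq\delta$. Let $F_j:\R^n\to\R$ be deterministic functions that vanish outside $\mathcal S$, are bounded by $L$ and are $L$-Lipschitz. We claim that
\begin{align}
\E\Big(\frac1{pP}\sum_{j\in J}\big[F_j(\bv g_j+\bv x_j)-\E F_j(\bg)\big]\Big)^2\leq L^2\big(21Q\delta+6\delta^{-2}/m\big).\label{lln}
\end{align}
The right hand side is negligible if $L$ is moderate.

For a good pair, the vector $(\bv g_j+\bv x_j,\bv g_l+\bv x_l)\in\R^{2n}$ has a mean of norm at most $3\delta$. Its covariance $\Sigma$ satisfies $\nm{\Sigma^{1/2}-I}\leq\nm{\Sigma-I}\leq2\delta$. A standard Gaussian vector $(\bg,\bg')$ in $\R^{2n}$ has norm at most $Q$ with probability at least $1-N^{-10}$. Hence Lemma \ref{lz} with $t=\delta$ gives a coupling in which, outside an event of probability $2N^{-10}$,
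\[
\nm{(\bv g_j+\bv x_j,\bv g_l+\bv x_l)-(\bg,\bg')}_2\leq4\delta+2Q\delta\leq\Delta,\qquad\text{where }\Delta=3Q\delta\leq1/R.
\]
Write $X_j=F_j(\bv g_j+\bv x_j)$ and $\mu_j=\E F_j(\bg)$, so that $|\mu_j|\leq LP$. When the coupling succeeds, $X_jX_l$ and $F_j(\bg)F_l(\bg')$ differ by at most $2L^2\Delta$. Both vanish unless $\bg$ and $\bg'$ lie in the larger shell defining $P$, an event of probability $P^2$. Since $P,\Delta\geq1/N$,
\[
|\E X_jX_l-\mu_j\mu_l|\leq2L^2\Delta P^2+4L^2N^{-10}\leq3L^2\Delta P^2.
\]
The same coupling for a single block $j\in J$ gives
\begin{align}
|\E X_j-\mu_j|\leq2L\Delta P,\qquad\Prob(\bv g_j+\bv x_j\in\mathcal S)\leq2P.\label{single}
\end{align}
Therefore $|\E(X_j-\mu_j)(X_l-\mu_l)|\leq7L^2\Delta P^2$ for good pairs. For the other pairs it is at most $6L^2P$, by the Cauchy--Schwarz inequality. Summing over all pairs and using (\ref{shell}) proves (\ref{lln}).\bigskip

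\noindent\emph{Step 3}: Construct $\bv w$ and verify its two properties.\bigskip

Fix a smooth non-zero function $\psi\geq0$ supported in $[0,1]$, and put
\[
\Phi(\bv x)=\psi\big(R(\nm{\bv x}_2-R)\big)\bv x,\qquad c_0=\tfrac1n\E\langle\bg,\Phi(\bg)\rangle.
\]
The map $\Phi$ vanishes outside $\mathcal S$, and it is moderate together with its first two derivatives. Gaussian integration by parts, rotation invariance and Proposition \ref{pxi} give
\begin{align}
\E\nabla\Phi(\bg)=c_0I,\qquad nc_0\geq R\,\E\nm{\Phi(\bg)}_2,\qquad Nc_0\geq c\,pP,\label{stein}
\end{align}
where $\nabla\Phi$ is the Jacobian matrix and $c>0$ is a constant. Define
\[
\bv w_j=\frac{\sqrt m}{Nc_0}\,D_j\Phi\big(\bv g_j+\bv v_j^{(1)}/\sqrt m\big)\quad(j\in J),\qquad\bv w_j=\bv0\quad(j\notin J).
\]
This definition is symmetric in the $m$ rows, and $\nm{\bv v_j^{(1)}}_2/\sqrt m\leq\delta$.

(i) The norm of $\bv w$. The direction of $\bg$ is uniform and independent of its length, so $\E\nm{D_j\Phi(\bg)}_2\leq(\mathrm{tr}\,D_j^2/n)^{1/2}\,\E\nm{\Phi(\bg)}_2$. By the Cauchy--Schwarz inequality, (\ref{trace}) and (\ref{stein}),
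\[
\frac{\sqrt m}{Nc_0}\sum_{j\in J}\E\nm{D_j\Phi(\bg)}_2\leq\frac{\sqrt m\,p\sqrt{1+\tau}}{Nc_0}\,\E\nm{\Phi(\bg)}_2\leq\frac{\sqrt{(1+\tau)m}}{R}.
\]
Condition on the first row and apply (\ref{lln}) to $F_j=\nm{D_j\Phi}_2$. It shows that $\nm{\bv w}_{2,1}$ differs from the left hand side, in $L^2$, by $\sqrt m$ times a negligible quantity. With (\ref{shell}) we obtain $\nm{\bv w}_{2,1}\leq(1+\eta)\sqrt{m/\xi}$ with high probability.

(ii) The image of $\bv w$. We drop the superscript of the first row. The fundamental theorem of calculus gives $\langle\bv h,\bv w\rangle=T_0+\int_0^1T(t)\,dt$, where
\[
T_0=\frac{\sqrt m}{Nc_0}\sum_{j\in J}\bv h_j^TD_j\Phi(\bv g_j),\qquad
T(t)=\frac1{Nc_0}\sum_{j\in J}\bv h_j^TD_j\nabla\Phi\big(\bv g_j+t\bv v_j/\sqrt m\big)\bv v_j.
\]
The vectors $\bv g_j$ are independent of $\bv h$, and $\E\bv h\bv h^T\preceq I$. Hence
\[
\E T_0^2\leq\frac m{(Nc_0)^2}\sum_{j\in J}\E\nm{D_j\Phi(\bv g_j)}_2^2.
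\]
By (\ref{single}) and (\ref{stein}), this is at most a moderate multiple of $m/(pP)\leq\delta$, so it is negligible.

Next, condition on the first row and apply (\ref{lln}) to $F_j(\bv x)=\bv h_j^TD_j\nabla\Phi(\bv x)\bv v_j$. By (\ref{stein}), up to an error that is negligible in $L^2$ uniformly in $t$, the term $T(t)$ equals
\[
\frac1N\sum_{j\in J}\bv h_j^TD_j\bv v_j=\omega\varrho-\frac\omega N\sum_{j\notin J}\nm{\bv h_j}_2^2+\frac{\sqrt\tau}N\sum_{j\in J}\langle\bv h_j,\bv b_j\rangle.
\]
The second term is negligible by Step 1, and the third has second moment at most $1/N$. Combining this with (\ref{omega}) and the symmetry between the rows,
\[
\E\nm{A(\bv e_i-\bv w)}_2^2=\E(h_i-\langle\bv h,\bv w\rangle)^2\leq2Q^{-2}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tup}]
Apply Proposition \ref{pvec} with accuracy $\eta/4$. Put $W=(1+\eta/4)\sqrt{m/\xi}$, $t=\min\{1,(\sigma-1)/W\}$ and $\bv z=\bv e_i-t\bv w$. Then $\nm{\bv z}_{2,q}\geq1$ and $\nm{\bv z}_{2,1}\leq\sigma$, so
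\[
\beta_{q,s}(A)\leq\nm{A\bv z}_2\leq(1-t)(1+\eta/4)+Q^{-3/4}.
\]
Finally $1-t\leq(1-\sigma\sqrt{\xi/m})_++\eta/4+1/W$, and $W\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tlow}]
Proposition \ref{pvec} and Theorem \ref{tup} hold along every sequence of column orders, hence also for random blocks. Only the lower estimates remain. Put $\kappa=\xi$ in part 1 and $\kappa=2n\lambda$ in part 2, and fix $0<\varepsilon<\min\{1,\eta/4\}$. It suffices to consider $\sigma\leq\sqrt{m/\kappa}$ and vectors with
\begin{align}
\nm{\bv z}_{2,q}=1,\qquad\nm{\bv z}_{2,1}\leq\sigma,\qquad\nm{A\bv z}_2\leq1.\label{zset}
\end{align}
We test $A\bv z$ against the image of the largest blocks of $\bv z$, as in dual certificate arguments for a fixed signal \cite{cp}. Because $q>2$, so few blocks are needed that the argument can be made uniform at no cost.\bigskip

\noindent\emph{Step 1}: Reduce to a moderate number of blocks.\bigskip

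Apply Lemma \ref{lrip} with the largest admissible $t$, so that $m/t$ is moderate. Split the entries of $\bv z$ into groups of $t$ in order of decreasing magnitude. The Euclidean norms of all groups but the first sum to at most $\nm{\bv z}_1/\sqrt t$, whence
\[
\nm{\bv z}_2\leq\sqrt2\nm{A\bv z}_2+3\nm{\bv z}_1/\sqrt t.
\]
In (\ref{zset}) we have $\nm{\bv z}_1\leq\sqrt{nm}$. Thus, with high probability, all these vectors satisfy $\nm{\bv z}_2\leq Q^{K_1}$ for a constant $K_1$.

Let $k=\lceil Q^{(K_1+1)/(1/2-1/q)}\rceil$, which is moderate since $q>2$ is fixed. If $S$ indexes the $k$ largest blocks of $\bv z$, then $\nm{\bv z_{S^c}}_{2,q}\leq k^{1/q-1/2}\nm{\bv z}_2\leq1/Q$. Hence
\begin{align}
\nm{\bv z_S}_2\geq\nm{\bv z_S}_{2,q}\geq1-1/Q.\label{head}
\end{align}

\noindent\emph{Step 2}: Control the covariances of the correlations.\bigskip

Let $S$ now be any fixed set of $k$ blocks and $\bv u$ a fixed unit vector supported on $S$. The variable $f=\langle\bv h,\bv u\rangle$ is moderate and $\E f^2=1$. For $j\notin S$, the vector
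\[
\bv g_j=\sqrt m\,A_j^TA\bv u=m^{-1/2}\sum_{r=1}^mf^{(r)}\bv h_j^{(r)}
\]
is centered, with covariance $\Sigma_j=\E f^2\bv h_j\bv h_j^T$. Call $j$ \emph{regular} if $\nm{\Sigma_j}\leq1+2/Q$ in part 1, and if $\mathrm{tr}\,\Sigma_j\leq(1+1/Q)n$ in part 2. We show that for every $(S,\bv u)$ at most $\sqrt m$ blocks $j\notin S$ are irregular. In part 1 this holds with high probability over the permutation.

By (B) and the Cauchy--Schwarz inequality,
\[
\sum_c(\E f^2h_c^2-1)^2=\sum_c\mathrm{Cov}(f^2,h_c^2)^2\leq Q^K\mathrm{Var}(f^2).
\]
So, outside a moderate number of blocks, all diagonal entries of $\Sigma_j$ are at most $1+1/Q$. This settles part 2.

For part 1, label the columns as they were before the permutation. For $a,b\in[N]$, let $G_{ab}$ be the graph on $[N]$ in which $c\neq d$ are adjacent if $|\E h_ah_bh_ch_d|>1/(kn^2Q)$. By (\ref{bessel}), applied to $h_ah_bh_c$, its degrees are bounded by a moderate number $D$.

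Put $t_0=\lceil m^{1/4}\rceil$. Given $t_0$ disjoint edges, the probability that each lies inside a block is at most $(2n/N)^{t_0}$, as one sees by placing the endpoints one at a time. The probability that $t_0$ different blocks contain an edge of $G_{ab}$ is therefore at most
\[
\frac{(ND)^{t_0}}{t_0!}\Big(\frac{2n}N\Big)^{t_0}\leq\Big(\frac{2enD}{t_0}\Big)^{t_0}\leq2^{-t_0}.
\]
With high probability this happens for none of the $N^2$ graphs, and we fix such a permutation. For any $S$, all but $(kn)^2t_0$ blocks contain no edge of any $G_{ab}$ with $a,b$ among the columns of $S$. For these blocks, the off-diagonal entries of $\Sigma_j$ are at most $\nm{\bv u}_1^2/(kn^2Q)\leq1/(nQ)$ in absolute value. Together with the bound on the diagonal, this proves the claim.\bigskip

\noindent\emph{Step 3}: Bound the large correlations uniformly.\bigskip

For a regular $j$, with probability at least $1-e^{-(1+\varepsilon)\lambda}$,
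\[
\nm{\Sigma_j^{1/2}\bg}_2\leq(1+o(1))\sqrt{(1+\varepsilon)\kappa}.
\]
In part 1 this follows from Proposition \ref{pxi}. In part 2 it follows from the Gaussian concentration bound $\Prob\big(\nm{\Sigma_j^{1/2}\bg}_2>\sqrt{\mathrm{tr}\,\Sigma_j}\,(1+\sqrt{2x})\big)\leq e^{-x}$. Since $\kappa\to\infty$, Lemma \ref{lz} with $t=1$ gives
\[
\Prob\big(\nm{\bv g_j}_2>(1+\varepsilon)\sqrt\kappa\big)\leq2e^{-(1+\varepsilon)\lambda}.
\]
By Hoeffding's inequality, every fixed moment of $\nm{\bv g_j}_2$ is moderate. H\"older's inequality with a sufficiently large fixed exponent then yields
\[
\E\big(\nm{\bv g_j}_2-(1+\varepsilon)\sqrt\kappa\big)_+\leq e^{-(1+\varepsilon/2)\lambda}.
\]
For an irregular $j$ we only use that $\E\nm{\bv g_j}_2$ is moderate.

Let $M=\lceil\delta m\rceil$, and let $V(S,\bv u)$ be the average of the $M$ largest values of $\nm{\bv g_j}_2$, $j\notin S$. Since $p/M\leq e^\lambda/\delta$ and $\sqrt m/M$ is negligible,
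\[
\E V\leq(1+\varepsilon)\sqrt\kappa+\frac1M\sum_{j\notin S}\E\big(\nm{\bv g_j}_2-(1+\varepsilon)\sqrt\kappa\big)_+\leq(1+\varepsilon)\sqrt\kappa+o(1).
\]
We can also write
\[
V=\sup_{\bv x}\sum_{r=1}^mm^{-1/2}f^{(r)}\langle\bv h^{(r)},\bv x\rangle.
\]
Here $\bv x$ ranges over a countable dense set of the vectors that are supported on $M$ blocks outside $S$ and satisfy $\nm{\bv x}_{2,\infty}\leq1/M$. The summands are centered, $\nm{\bv x}_{2,1}\leq1$ and $\nm{\bv x}_2^2\leq1/M$. Lemma \ref{lb} therefore applies with $b=m^{-1/2+o(1)}$ and $v=m^{-1+o(1)}$. Taking $x=m^{1/4}$,
\[
\Prob\big(V(S,\bv u)>(1+2\varepsilon)\sqrt\kappa\big)\leq\exp(-m^{1/4}).
\]
Take a $1/m$-net of the unit sphere for each $S$. In total there are at most $p^k(3m)^{kn}$ points, and the logarithm of this number is moderate. As $V(S,\cdot)$ is a seminorm, its maximum on the sphere is at most $(1-1/m)^{-1}$ times its maximum on the net. Thus, with high probability,
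\begin{align}
V(S,\bv u)\leq(1+3\varepsilon)\sqrt\kappa\quad\text{for all }(S,\bv u).\label{unif}
\end{align}

\noindent\emph{Step 4}: Bound $\nm{A\bv z}_2$ from below.\bigskip

By Hoeffding's inequality, with high probability all entries of $A^TA-I$ are at most $Q^{2K+1}/\sqrt m$ in absolute value. Then, uniformly in $(S,\bv u)$, we have $\nm{A\bv u}_2=1+o(1)$, and $\max_{j\notin S}\nm{\bv g_j}_2$ is moderate.

Given $\bv z$ in (\ref{zset}), take $S$ as in Step 1 and $\bv u=\bv z_S/\nm{\bv z_S}_2$. By (\ref{unif}), fewer than $M$ blocks $j\notin S$ have $\nm{\bv g_j}_2>(1+3\varepsilon)\sqrt\kappa$. Hence
\begin{align*}
\nm{A\bv u}_2\nm{A\bv z}_2&\geq\nm{\bv z_S}_2\nm{A\bv u}_2^2+m^{-1/2}\sum_{j\notin S}\langle\bv g_j,\bv z_j\rangle\\
&\geq\nm{\bv z_S}_2\nm{A\bv u}_2^2-(1+3\varepsilon)\sigma\sqrt{\kappa/m}-\sqrt{M/m}\,\nm{\bv z}_2\max_{j\notin S}\nm{\bv g_j}_2.
\end{align*}
The last term is negligible. By (\ref{head}) and $\sigma\sqrt{\kappa/m}\leq1$, we obtain $\nm{A\bv z}_2\geq1-\sigma\sqrt{\kappa/m}-3\varepsilon-o(1)$. None of the events used depends on $s$, which completes the proof.
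\end{proof}

\begin{proof}[Proof of Theorem \ref{tsyl}]
The lower estimate is (\ref{worst}). For the upper one, write $\bv h=\bv h'\otimes\bv h''$ with independent uniform rows $\bv h'$ of $H_p$ and $\bv h''$ of $H_n$. Let $\bv c$ be the first row of $H_n$. For $\bv x\in\R^p$, the vector $\bv z=\bv x\otimes\bv c/\sqrt n$ has block norms $|x_j|$, and
\[
\langle\bv h,\bv z\rangle=\sqrt n\,\langle\bv h',\bv x\rangle\,1\{\bv h''=\bv c\}.
\]
Condition on the set of rows with $\bv h''=\bv c$. With high probability its size is $m'=(1+o(1))m/n$. Then $\nm{A\bv z}_2=\sqrt{nm'/m}\,\nm{A'\bv x}_2$, where $A'$ is an $m'\times p$ Hadamard sample of $H_p$.

With block length one, the dimensions of $A'$ satisfy (\ref{regime}), and $\log(p/m')=\lambda+o(1)$. Applying Theorem \ref{tup} to $A'$, with accuracy $\eta/2$, and using $\xi_1(t)\geq2t$ gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trec}]
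(i) For $s=4^{q/(q-1)}k$ we have $\sigma=4k^{1-1/q}\leq\theta\sqrt{m/\xi}$ and $s\leq\sigma^2\leq p$. Theorem \ref{tlow} gives $\beta_{q,s}(A)\geq\frac23(1-\theta)$ with high probability, and (\ref{rec}) follows.

(ii) Take $\bv z=\bv e_i-\bv w$ from Proposition \ref{pvec}, with $\eta$ so small that $(1+2\eta)\theta<1$. Then $\nm{\bv z}_{2,1}\leq(1+2\eta)\sqrt{m/\xi}$. The data $\bv y=\bv0$ and $\zeta=Q^{-3/4}$ are consistent with both $\bv z$ and $-\bv z$ in (\ref{model}). For one of these signals the error is at least $\nm{\bv z}_{2,q}\geq1$. Since $\phi_k(\pm\bv z)\leq\nm{\bv z}_{2,1}$, the bound (\ref{rec}) would give $1\leq C_1Q^{-3/4}+(1+2\eta)\theta$, which is false for large $m$.

(iii) A non-zero kernel vector $\bv z$ forces $\beta_{q,s}(A)=0$ at $s=k_q(\bv z)$. By Theorem \ref{tlow}, with high probability every such vector has $k_q(\bv z)^{1-1/q}\geq(1-\eta)\sqrt{m/\xi}$.

Conversely, take $\bv z=\bv e_i-\bv w$ again, and let $\bv z'$ be its orthogonal projection onto the row space of $A$. Any two rows of $A$ are equal or orthogonal, so the non-zero singular values of $A$ are at least $\sqrt{N/m}$. Hence $\nm{\bv z'}_2\leq\sqrt{m/N}\,Q^{-3/4}=o(1)$ and, because $\xi\leq6Q$,
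\[
\nm{\bv z'}_{2,1}\leq\sqrt p\,\nm{\bv z'}_2\leq\sqrt{m/n}\,Q^{-3/4}=o\big(\sqrt{m/\xi}\big).
\]
The kernel vector $\bv z-\bv z'$ therefore satisfies $k_q(\bv z-\bv z')^{1-1/q}\leq(1+\eta+o(1))\sqrt{m/\xi}$. As $\eta>0$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
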